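# SPARSE REPRESENTATIONS: AN ELEMENTARY PROOF OF THE RECOVERY CONDITIONS FOR THE $\ell_1-\ell_1$ CRITERION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fuchs gave a condition under which $\ell_1$-minimization, with a small $\ell_1$-bound on the residual, recovers the support and signs of a noiseless representation built on linearly independent columns. We prove his theorem with one gradient computation and one chain of inequalities, without a duality theorem, multipliers or sub-differentials. Under the same assumptions, the proof describes all the optima, over an explicit range of tolerances. We also show that the optimum, called unique in the original statement, need not be so, but is unique for almost every choice of the active columns.

## 1. INTRODUCTION

Let $A$ be a real $n\times m$ matrix and let $b=Ax_o$, where $x_o$ has few nonzero components. A standard way to look for $x_o$ is to minimize $\|x\|_1$ subject to $Ax=b$. This succeeds when the columns used by $x_o$ are independent and a suitable vector, now called a certificate, exists [2, 3, 4].

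In [1], Fuchs relaxes the equality and studies the criterion

$$\min_x\ \|x\|_1\qquad\text{s.t.}\qquad\|Ax-b\|_1\le\rho. \tag{1}$$

His main result, Theorem 2 of [1], says that (1) recovers the support and signs of $x_o$ for small $\rho$, provided the certificate solves a minimal $\ell_\infty$-norm problem. His proof uses two pairs of dual linear programs. The shortest later proof known to us, that of Degraux, Peyré, Fadili and Jacques [5, Lemma 1], uses generalized Karush–Kuhn–Tucker conditions and Fenchel–Rockafellar duality.

Beyond compactness, the proof below needs a single fact from analysis: a differentiable function that tends to $+\infty$ at infinity has a minimum, and its gradient vanishes there. Section 2 fixes the notations, Section 3 contains the proof, and Section 4 treats uniqueness.

## 2. THE CRITERION

### 2.1 Notations

If $x_o=0$, the only optimum of (1) is $x=0$. We therefore assume that $x_o$ has $p\ge1$ nonzero components.

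For any $x\in\mathbb R^m$, we write $\bar x$ for its components on the support of $x_o$ and $\bar{\bar x}$ for the others. The columns of $A$ are split likewise, so that $Ax=\bar A\bar x+\bar{\bar A}\bar{\bar x}$ and $b=\bar A\bar x_o$. We set $s=\operatorname{sign}(\bar x_o)$. As in [1], $x$ *recovers* $x_o$ if $\operatorname{sign}(\bar x)=s$ and $\bar{\bar x}=0$.

### 2.2 A preliminary remark

Assume that $\bar A$ has full column rank. The set

$$K=\{y\in\mathbb R^p:\ \|\bar Ay\|_1\le1\}$$

is then compact, and we define the positive numbers

$$c=\max_{y\in K}\|y\|_\infty,\qquad \rho_o=\frac1c\,\min_i|\bar x_{o,i}|.$$

For $0<\rho<\rho_o$,

$$\text{every feasible } x \text{ with } \bar{\bar x}=0 \text{ recovers } x_o. \tag{2}$$

Indeed, $(\bar x-\bar x_o)/\rho\in K$, so $\|\bar x-\bar x_o\|_\infty\le c\rho<\min_i|\bar x_{o,i}|$.

## 3. RECOVERY CONDITIONS

### 3.1 The theorem and its proof

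The assumptions below are those of [1, Theorem 2].

**Theorem 1.** Let $b=Ax_o$ with $\bar A$ of full column rank, and suppose there exists

$$\delta\in\arg\min_d\{\|d\|_\infty:\ \bar A^Td=s\}\quad\text{such that}\quad\|\bar{\bar A}^T\delta\|_\infty<1. \tag{3}$$

Put $\mu=\|\delta\|_\infty>0$ and

$$Z=\{z\in\mathbb R^m:\ \bar{\bar z}=0,\ \ \bar z\in K,\ \ s^T\bar z\ge\mu\}.$$

Then $Z$ is not empty and, for $0<\rho<\rho_o$, the optima of (1) are exactly the points $x_o-\rho z$ with $z\in Z$. Each of them recovers $x_o$. $\diamond$

**Proof:** *The set $Z$ is not empty.* Otherwise $\nu=\max_{y\in K}s^Ty$ is smaller than $\mu$. By homogeneity $s^Ty\le\nu\|\bar Ay\|_1$ for all $y$, so the smooth function

$$f(y)=\mu\sum_{i=1}^n\sqrt{1+(\bar Ay)_i^2}\;-\;s^Ty$$

satisfies $f(y)\ge(\mu-\nu)\|\bar Ay\|_1$. It thus tends to $+\infty$ at infinity and attains its minimum at some $y$. There, $\nabla f(y)=0$ reads

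$$\bar A^Td=s,\qquad\text{where}\quad d_i=\mu\,\frac{(\bar Ay)_i}{\sqrt{1+(\bar Ay)_i^2}}.$$

But $\|d\|_\infty<\mu$, which contradicts the minimality of $\delta$.

*The optima.* Take any $z\in Z$. The point $x_o-\rho z$ is feasible and, by (2), recovers $x_o$. For every feasible $x$ we then have

$$\|x_o-\rho z\|_1=s^T\bar x_o-\rho\,s^T\bar z\ \le\ \delta^Tb-\rho\mu\ \le\ \delta^TAx\ \le\ \|x\|_1. \tag{4}$$

The first inequality uses $s^T\bar x_o=\delta^Tb$ and $s^T\bar z\ge\mu$. The second is $\delta^T(b-Ax)\le\mu\|b-Ax\|_1\le\mu\rho$. The third follows from

$$\delta^TAx=s^T\bar x+(\bar{\bar A}^T\delta)^T\bar{\bar x}$$

and (3), and it is strict if $\bar{\bar x}\ne0$.

Hence $x_o-\rho z$ is an optimum. If $x$ is any optimum, equality holds throughout (4). Thus $\bar{\bar x}=0$, and $x$ recovers $x_o$ by (2). Moreover $s^T(\bar x_o-\bar x)=\delta^T(b-Ax)=\rho\mu$, so that $(x_o-x)/\rho\in Z$. $\diamond$

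### 3.2 Relations to previous works

Condition (3) and the form $x_o-\rho z$ of the optimum are due to Fuchs [1]. The difficulty is to produce $z$.

In [1], $z$ solves the dual of an auxiliary linear program, and complementary slackness gives $\bar{\bar z}=0$. Optimality is then checked against sub-gradient conditions drawn from the dual of (1). In [5], $z$ is a multiplier of a non-smooth Lagrangian. Its support is read off a normal cone, and optimality is checked through the primal-dual extremality relations. Both proofs thus obtain $z$ from a general existence theorem for multipliers. Here the differentiation of $f$ replaces that theorem, $z$ has the right support by construction, and (4) handles all the optima at once. Reference [5] also covers noise, other norms and enlarged supports, which we do not consider.

Our two steps have classical antecedents. That $Z$ is not empty is an instance of minimum-norm duality, usually deduced from the Hahn–Banach theorem [6, Ch. 5]. The idea of proving such a statement by differentiating a smooth function is borrowed from the proof of Gordan's theorem in [7, Sec. 2.2], which uses the logarithm of a sum of exponentials. The chain (4) is weak duality written out by hand. Its last inequality is the direct certificate argument used for the constraint $Ax=b$ by Tropp [3] and by Candès and Tao [4, Sec. 2.2]. Our contribution is to combine these devices into a self-contained proof for (1).

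## 4. UNIQUENESS OF THE OPTIMUM

### 4.1 An example

The statement in [1] speaks of the unique optimum of (1). If uniqueness is read as an assumption, Theorem 1 contains that statement and shows that the assumption is not needed for recovery. If it is read as a conclusion, it is false without a further condition. Take

$$A=\begin{pmatrix}1&0&1\\0&1&-1\end{pmatrix},\qquad x_o=(1,1,0)^T.$$

Here $\bar A$ is the identity, $\delta=(1,1)^T$ is the only solution of $\bar A^Td=s$, and $\bar{\bar A}^T\delta=0$. So (3) holds. Yet

$$Z=\{(t,1-t,0)^T:\ 0\le t\le1\},$$

and (1) has a segment of optima for every $0<\rho<1$.

### 4.2 The generic case

Let $\underline A$ consist of the rows of $\bar A$ whose index $i$ satisfies $|\delta_i|<\mu$. It has rank zero if there are no such rows. In the situation treated as generic in [1, Secs. 2.3 and 4.2], this matrix has rank $p-1$. The restricted injectivity condition of [5] plays the same role.

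**Theorem 2.** Under the assumptions of Theorem 1, let $0<\rho<\rho_o$. If $\operatorname{rank}\underline A\ge p-1$, the optimum of (1) is unique. This rank condition holds whenever $\bar A$ lies outside a Lebesgue-null set of $n\times p$ matrices that depends only on $n$ and $p$. $\diamond$

**Proof:** Every $z\in Z$ satisfies

$$\mu\le s^T\bar z=\delta^T\bar A\bar z\le\sum_i|\delta_i|\,|(\bar A\bar z)_i|\le\mu\|\bar A\bar z\|_1\le\mu.$$

Hence $s^T\bar z=\mu$ and $\underline A\bar z=0$. If the kernel of $\underline A$ has dimension at most one, it contains at most one point with $s^T\bar z=\mu$, since $\mu>0$. Then $Z$ is a single point, and the optimum is unique by Theorem 1.

The second claim follows from a standard general-position argument, of the kind used in [5, Lemma 2 and Remark 1]. Suppose that $\operatorname{rank}\underline A\le p-2$. Put $\sigma_i=\operatorname{sign}(\delta_i)$ if $|\delta_i|=\mu$, and $\sigma_i=0$ otherwise. Then $s=\bar A^T\delta$ is a linear combination of $\bar A^T\sigma$ and at most $p-2$ transposed rows of $\underline A$.

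In other words, $s$ lies in the range of $\bar A^TW$, where the $k\le p-1$ columns of $W$ are $\sigma$ and the coordinate vectors selecting those rows. These columns are nonzero and have disjoint supports, so they are independent.

Fix such a pair $(s,W)$. As $\bar A$ ranges over all $n\times p$ matrices, $\bar A^TW$ ranges over all $p\times k$ matrices. Since $s\neq0$ and $k+1\le p$, the Gram determinant of the columns of $[\,s\ \ \bar A^TW\,]$ is a nonzero polynomial in the entries of $\bar A$. It vanishes when $s$ lies in the range of $\bar A^TW$, so this happens only on a null set. The entries of $s$ and $W$ belong to $\{0,\pm1\}$, so there are finitely many pairs, and the union of their null sets is null. $\diamond$

## 5. CONCLUDING REMARKS

We have proved the recovery theorem of [1] from its original assumptions, for every optimum and every tolerance $0<\rho<\rho_o$. The two parts of condition (3) have separate roles. The minimality of $\delta$ yields the direction $z$, because the gradient of $f$ would otherwise supply a solution of $\bar A^Td=s$ with smaller $\ell_\infty$-norm. The strict inequality excludes the columns outside the support. Uniqueness does not follow from these assumptions alone, but it does under the rank condition of Theorem 2, and hence for almost every $\bar A$.
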